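\documentclass[10pt,reqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Polylogarithmic strong approximation of the empirical process\\ of a Markov chain with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

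\begin{document}
\maketitle

\begin{abstract}
We prove a theorem of Koml\'os--Major--Tusn\'ady type for the empirical process of a stationary Markov chain with absolute $L^2(\pi)$ spectral gap $1-\lambda$. For every $\R^d$-valued observable, the unnormalized sequential empirical process can be coupled with a Kiefer process up to a uniform error of order $(1-\lambda)^{-1}(\log n)^{d+9/2}$. This holds with exponential tails at a fixed horizon, and also almost surely. The best earlier rate known to us is $n^{1/3}$ up to logarithms, even for $d=1$ and uniformly ergodic chains. We assume neither reversibility nor minorization, and the power of the gap is optimal. The result follows from a dimension-free Gaussian coupling for sums of bounded, finitely valued vector observables. Its proof has two steps. A rank-one recursion, run over a Banach algebra, controls the cumulants of all orders. These bounds then let us realize the Ornstein--Uhlenbeck interpolation by a velocity field that is small in each fixed direction. With one more logarithm, the almost sure approximation extends to stationary geometrically ergodic chains, and to Bernoulli shifts with geometric memory and H\"older marginal distribution functions.
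\end{abstract}

\section{Introduction}

Fix a stationary Markov chain $(X_t)_{t\ge0}$ with kernel $P$ and invariant law $\pi$, together with a measurable map $h$ from its state space to $\R^d$. The sequential empirical process of the observations $h(X_t)$ is
\begin{equation}\label{eq:R}
R(k,y):=\sum_{t=1}^k\big(\one\{h(X_t)\le y\}-\pi\{h\le y\}\big),\qquad y\in\R^d,
\end{equation}
where inequalities between vectors are read coordinatewise. If the chain has an absolute spectral gap $1-\lambda>0$, each variable $R(n,y)$ has Gaussian tails. This is the Hoeffding inequality of \cite{LP,FJS}, for which Kachaiev~\cite{Kac} recently found a short proof by rank-one perturbation. Such a bound treats one observable at a time and sees only the worst possible variance. We ask how closely the whole field $R$ can be matched, on one probability space, by its Gaussian limit, the Kiefer process $\cK$.

\medskip
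We show that for every $n\ge2$ there is a coupling under which, for all $\delta\in(0,1)$,
\begin{equation}\label{eq:intro}
\bbP\Big\{\max_{k\le n}\sup_{y\in\R^d}|R(k,y)-\cK(k,y)|\ge\frac{C_d}{1-\lambda}(\log n)^{d+7/2}\log\frac n\delta\Big\}\le\delta .
\end{equation}
The constant depends on $d$ alone. We also construct a single coupling for all times, with almost sure error $O((\log k)^{d+9/2})$.

\medskip
For independent real observations, Kiefer~\cite{Kie} obtained the rate $n^{1/3}$ up to logarithms, and Koml\'os, Major and Tusn\'ady~\cite{KMT} reduced it to $(\log n)^2$. Multivariate versions of their construction are given in \cite{Tus,Mas,Rio}. Under dependence, Berkes and Philipp~\cite{BP} obtained $n^{1/2}(\log n)^{-\epsilon}$ for mixing sequences, and a rate of the same form was proved in \cite{BHS} for sequences that can be approximated by finitely dependent ones. Dedecker, Merlev\`ede and Rio reached $n^{1/2-\epsilon}$ under weak dependence~\cite{DMR13}, and then $n^{1/3}$ up to logarithms for absolutely regular sequences in $\R^d$ that mix fast enough~\cite{DMR14}. To our knowledge the exponent $1/3$ has not been improved, even for uniformly ergodic chains and $d=1$. Much more is known for the partial sums of a \emph{single} observable. Merlev\`ede and Rio~\cite{MR} obtain the rate $\log n$ for geometrically ergodic chains; see also \cite{BLW,CDKM,sharp}.

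\medskip
The obstacle for the empirical process is dimension. To resolve $R$ up to a polylogarithmic error one must couple polynomially many additive functionals at once. We therefore prove a coupling theorem in which the dimension does not appear (Theorem~\ref{thm:main}). It says that a sum of finitely valued vector observables of Euclidean norm at most one is close to a Gaussian vector in any prescribed finite set of directions. The numbers of values and of directions enter only through logarithms.

\medskip
The starting point is the observation in \cite{Kac} that the tilted transition operator is controlled through a rank-one piece and a scalar equation. We use a time-dependent form of this idea, in which the scalars may be power series. It bounds the cumulants in two different norms. The chain plays no further role: the rest of the proof turns these bounds into a transport of the law of the sum to the Gaussian law. The main point there is the choice of the velocity field. It takes the place of the dyadic scheme of \cite{KMT}, with the spectral scales of the covariance matrix in place of dyadic cells.

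\medskip
Section~\ref{sec:emp} deduces \eqref{eq:intro} and its almost sure version. Since the dependence on the relaxation time is explicit, the result also reaches processes with no $L^2$ gap (Corollary~\ref{cor:beyond}). We do not claim that the powers of $\log n$ are optimal. For independent real observations they are larger than those in \cite{KMT}.

\section{A dimension-free Gaussian coupling}\label{sec:main}

\paragraph{Notation.}
The letter $C$ denotes an absolute constant that may change from line to line, and $C_d$ may depend on $d$. We write $\norm{\cdot}_r$ for the $L^r$ norm and $|\cdot|$ for the Euclidean norm. For $\theta,v\in\bbC^D$ we put $\theta\cdot v:=\sum_i\theta_iv_i$, without conjugation, and $\partial_v$ is the derivative in the direction $v$. Couplings are built on an extension of the probability space.

\paragraph{Setup.}
The state space $\cX$ is standard Borel. Let $\Pi g:=\pi(g)\one$, and let $P^*$ be the adjoint of $P$, so that $P^*g(X_1)=\E[g(X_0)\mid X_1]$. We measure dependence by the relaxation time
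\[
t_*:=\min\{k\ge1:\norm{P^k-\Pi}_{L^2(\pi)\to L^2(\pi)}\le e^{-1}\}.
\]
If $\norm{P-\Pi}=\lambda<1$, then $t_*\le2/(1-\lambda)$. The relaxation time is also finite for uniformly ergodic chains and for chains with a pseudo spectral gap in the sense of \cite{Pau}.

\begin{theorem}\label{thm:main}
Let $(X_t)$ be stationary with $t_*<\infty$, and let $N\ge\max\{n,3\}$. Let $\phi_1,\dots,\phi_n$ be measurable maps from $\cX$ to the Euclidean unit ball of $\R^D$, each taking at most $N$ values. Let $\cU$ be a set of at most $N$ vectors in that ball, and put
\[
S:=\sum_{t=1}^n\big(\phi_t(X_t)-\pi(\phi_t)\big).
\]
Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that, for all $\delta\in(0,1)$,
\[
\bbP\Big\{\max_{u\in\cU}|u\cdot(S-G)|\ge C\,t_*(\log N)^{5/2}\log\frac N\delta\Big\}\le\delta .
\]
\end{theorem}

\begin{remark}
No assumption is made on the covariance of $S$, which may be singular or have eigenvalues of very different sizes. The coupling may depend on $\cU$, but not on $\delta$.
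\end{remark}

\begin{remark}
If a class of observables factors as $f_t(x)=u_f\cdot\phi_t(x)$ with $|u_f|\le\gamma$, the error is multiplied by $\gamma$. The least such $\gamma$ is the factorization norm $\gamma_2$ of the class, which is familiar from discrepancy theory~\cite{MNT}.
\end{remark}

The following objects are used throughout the section. Let $\cV$ be the set of all values of the maps $\phi_t$; it has at most $N^2$ elements. After projecting $\cU$, we may assume that $\cV$ spans $\R^D$. Put
\[
\norm{\theta}_\cV:=\max_{v\in\cV}|\theta\cdot v|,\qquad \norm{y}_\cU:=\max_{u\in\cU}|u\cdot y|,
\]
and let $A^r$ be the set of points at $\norm{\cdot}_\cU$-distance at most $r$ from $A\subset\R^D$. Let $\Sigma$ be the covariance matrix of $S$, so that $\norm\Sigma\le n^2$. Set $\Gamma:=\Sigma+I$ and $|v|_\Gamma:=|\Gamma^{1/2}v|$. Finally,
\begin{equation}\label{eq:params}
q:=2\log N,\qquad q':=\frac q{q-1},\qquad \tau:=t_*\lceil3q\rceil,\qquad \rho:=\frac1{1000\,\tau},\qquad \bar n:=\lceil n/\tau\rceil .
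\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:enlarge} below shows that, for every integer $p\ge\log N$ and every Borel set $A$,
\begin{equation}\label{eq:enlarge}
\bbP\{S\in A\}\le\bbP\{G\in A^{\Delta p}\}+CNe^{-p},\qquad \Delta:=C\tau(\log N)^{3/2}\ge1 .
\end{equation}
We turn this family of bounds into a single coupling.

Fix $\alpha\in(0,1)$ and put $\bar\alpha:=\min\{\alpha,1-\alpha\}$. Take $p:=\lceil\log(C_1N^2/\bar\alpha)\rceil$, with an absolute constant $C_1\ge1$ so large that the last term in \eqref{eq:enlarge} is at most $\bar\alpha/(4N)$. The standard normal distribution function $\Phi$ satisfies $(\Phi^{-1})'(x)\le2/\min\{x,1-x\}$. Hence $\bbP\{S\in A\}\ge\alpha$ implies
\[
\Phi^{-1}\big(\bbP\{G\in A^{\Delta p}\}\big)\ge\Phi^{-1}(\alpha)-1/N .
\]
Since $\norm{\Sigma^{1/2}y}_\cU\le N|y|$, the Gaussian isoperimetric inequality \cite[Section~1.1]{LT} shows that enlarging the set by $1$ increases the left side by at least $1/N$. Therefore
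\begin{equation}\label{eq:quantile}
\bbP\{S\in A\}\ge\alpha\quad\Longrightarrow\quad\bbP\{G\in A^{2\Delta p}\}\ge\alpha .
\end{equation}

Now let $f,g$ be bounded continuous functions with $f(x)-g(y)\le\exp(\norm{x-y}_\cU/(4\Delta))$. Put $f^*(\alpha):=\sup\{a:\bbP\{f(S)\ge a\}\ge\alpha\}$, and define $g^*(\alpha)$ from $g(G)$ in the same way. Applying \eqref{eq:quantile} to $A=\{f\ge f^*(\alpha)\}$ gives
\[
f^*(\alpha)-g^*(\alpha)\le e^{p/2}\le CN\bar\alpha^{-1/2}.
\]
Integration over $\alpha$ yields $\E f(S)-\E g(G)\le CN$. By Kantorovich duality \cite[Theorem~5.10]{Vil}, some coupling satisfies $\E\exp(\norm{S-G}_\cU/(4\Delta))\le CN$. Markov's inequality finishes the proof, because $\tau\le Ct_*\log N$.
\end{proof}

\subsection{Cumulant bounds from a rank-one recursion}

Let $\cW$ be the Banach algebra of power series $\sum_\alpha c_\alpha z^\alpha$ in finitely many variables, with norm $\sum_\alpha|c_\alpha|\rho^{|\alpha|}$. Let $\cW_r$ be the space of such series with coefficients in $L^r(\pi)$, with norm $\sum_\alpha\norm{c_\alpha}_r\rho^{|\alpha|}$. The maps $\pi,\Pi,P,P^*$ act on each coefficient. We allow the set of variables to be empty, in which case $\cW=\bbC$ and $\cW_r=L^r(\pi)$.

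\begin{lemma}[Rank-one recursion]\label{lem:rec}
Let $T$ be a $\cW$-linear operator on $\cW_r$ with $\norm{T-\Pi}\le1/100$. Let $y\in\cW_r$ satisfy $\pi(y)=0$ and $\norm y\le1$. Then
\[
T(\one+y)=a\,(\one+y'),\qquad a\in\cW,\quad\norm{a-1}\le\tfrac1{50},\quad\pi(y')=0,\quad\norm{y'}\le\tfrac1{20}.
\]
\end{lemma}

\begin{proof}
The element $w:=(T-\Pi)(\one+y)$ has norm at most $1/50$, and $T(\one+y)=\one+w$. Take $a:=1+\pi(w)$, which is invertible by its Neumann series, and $y':=a^{-1}(w-\Pi w)$.
\end{proof}

Let $\Lambda(\theta):=\log\E\exp(\theta\cdot\sum_t\phi_t(X_t))$ near $\theta=0$. Write $\Lambda_j$ for the homogeneous part of degree $j$ of its Taylor series. Thus $\Lambda_2(\theta)=\frac12\theta\cdot\Sigma\theta$.

\begin{lemma}[Cumulant bounds]\label{lem:cum}
The function $\Lambda$ extends analytically to $\{\theta\in\bbC^D:\norm\theta_\cV<\rho\}$, where it equals $\sum_j\Lambda_j$. For every $j\ge2$ the following hold.
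\begin{enumerate}
\item[(a)] $\Lambda_j(\theta)$ is a linear combination of products $(\theta\cdot v_1)\cdots(\theta\cdot v_j)$ with $v_i\in\cV$, and the absolute values of the coefficients sum to at most $n\rho^{-j}$.
\item[(b)] For all $v,w\in\R^D$ and $\theta\in\bbC^D$,
\[
|\partial_v\partial_w\Lambda_j(\theta)|\le C\,|v|_\Gamma|w|_\Gamma\,\big(\norm\theta_\cV/\rho\big)^{j-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $P^\tau-\Pi$ has norm at most $e^{-3q}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. The same is true of its adjoint. By Riesz--Thorin interpolation,
\begin{equation}\label{eq:RT}
\norm{P^\tau-\Pi}_{r\to r},\ \norm{(P^*)^\tau-\Pi}_{r\to r}\le2e^{-6}<\tfrac1{200},\qquad q'\le r\le q .
\end{equation}

\emph{Proof of (a).} Introduce a variable $z_{t,v}$ for each $t\le n$ and each value $v$ of $\phi_t$. Let $M_t$ be multiplication by $\exp(z_{t,\phi_t(\cdot)})$, and put $M_t:=I$ for $t>n$. H\"older's inequality gives $\sum_v\norm{\one\{\phi_t=v\}g}_{q'}\le N^{1/q}\norm g_{q'}$. So on $\cW_{q'}$ we have
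\[
\norm{M_t-I}\le N^{1/q}(e^\rho-1)\le2\rho .
\]
This is the reason for working with an exponent close to $1$. For $1\le b\le\bar n$ set
\[
T_b:=M_{b\tau}P^*\cdots M_{(b-1)\tau+1}P^* .
\]
Then $\norm{T_b-\Pi}\le(1+2\rho)^\tau-1+1/200\le1/100$ on $\cW_{q'}$. By the Markov property and Lemma~\ref{lem:rec},
\[
\E\exp\Big(\sum_tz_{t,\phi_t(X_t)}\Big)=\pi(T_{\bar n}\cdots T_1\one)=a_1\cdots a_{\bar n},\qquad\norm{a_b-1}\le\tfrac1{50}.
\]
This function thus has the logarithm $\sum_b\log a_b$, whose norm in $\cW$ is at most $n$. Substituting $z_{t,v}=\theta\cdot v$ proves (a) and the analyticity.

\emph{Proof of (b).} By Cauchy's estimate on the complex line through $\theta$, it suffices to show that
\begin{equation}\label{eq:hess}
|\partial_v\partial_w\Lambda(\theta)|\le C|v|_\Gamma|w|_\Gamma\qquad\text{when }\norm\theta_\cV<\rho .
\end{equation}
Let $H_b$ be the sum of $\theta\cdot\phi_t(X_t)$ over $(b-1)\tau<t\le\min\{b\tau,n\}$, so that $|H_b|\le10^{-3}$. The derivative in \eqref{eq:hess} is the covariance $\Cov_\theta(v\cdot S,w\cdot S)$ under the complex measure of total mass one proportional to $\exp(\sum_bH_b)\,d\bbP$.

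Write $v\cdot S=\sum_bV_b$, where $V_1+\dots+V_b=\E[v\cdot S\mid X_0,\dots,X_{b\tau}]$. By the Markov property, $V_b$ is a function of $X_{(b-1)\tau},\dots,X_{b\tau}$. Also $|V_b|\le4n|v|$ and $\sum_b\norm{V_b}_2^2=v\cdot\Sigma v$. Define $r$ by $1/r=1/2-1/q$. Since $e^q=N^2$,
\[
\norm{V_b}_r\le\norm{V_b}_2^{1-2/q}\norm{V_b}_\infty^{2/q}\le e^2\max\{\norm{V_b}_2,\,N^{-2}\norm{V_b}_\infty\}.
\]
Hence $\sum_b\norm{V_b}_r^2\le C|v|_\Gamma^2$. Decompose $w\cdot S=\sum_bW_b$ likewise. Then \eqref{eq:hess} follows by summation from
\begin{equation}\label{eq:decay}
|\Cov_\theta(V_b,W_{b'})|\le C\,2^{-|b-b'|}\norm{V_b}_r\norm{W_{b'}}_r .
\end{equation}

To prove \eqref{eq:decay}, assume by symmetry that $b\le b'$. With $z_{t,v}=\theta\cdot v$, each $T_i$ is within $1/100$ of $\Pi$ on $L^2$ and on $L^q$, by \eqref{eq:RT} and the bound on $H_i$. So is the backward operator $g\mapsto\E[e^{H_i}g(X_{i\tau})\mid X_{(i-1)\tau}]$. Apply Lemma~\ref{lem:rec} in $L^q$, in both directions of time. It shows that
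\[
\E\big[e^{\sum_{i<b}H_i}\mid X_{(b-1)\tau}\big]\quad\text{and}\quad\E\big[e^{\sum_{i>b'}H_i}\mid X_{b'\tau}\big]
\]
are nonzero multiples of functions $f$ and $g$ of mean one with $\norm{f-\one}_q,\norm{g-\one}_q\le1$. For a function $F$ of $X_{(b-1)\tau},\dots,X_{b'\tau}$, the tilted expectation is therefore $[F]/[1]$, where
\[
[F]:=\E\big[f(X_{(b-1)\tau})\,F\,e^{H_b+\dots+H_{b'}}\,g(X_{b'\tau})\big].
\]
Continuing the forward recursion gives $[1]=a_b\cdots a_{b'}\,(1+\pi(y'(g-\one)))$ with $\norm{y'}_q\le1/20$. Thus
\begin{equation}\label{eq:denom}
|[1]|\ge0.95\cdot0.98^{\,b'-b+1}.
\end{equation}
If $b=b'$, then \eqref{eq:decay} follows from H\"older's inequality, as $2/q+2/r=1$.

If $b<b'$, define for $i\in\{0,1\}$
\[
f_i:=\E\big[f(X_{(b-1)\tau})V_b^i\,e^{H_b}\mid X_{b\tau}\big],\qquad
g_i:=\E\big[W_{b'}^i\,e^{H_{b'}}g(X_{b'\tau})\mid X_{(b'-1)\tau}\big].
\]
H\"older's inequality gives $\norm{f_i}_2\le C\norm{V_b}_r^i$ and $\norm{g_i}_2\le C\norm{W_{b'}}_r^i$. With $T:=T_{b'-1}\cdots T_{b+1}$,
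\[
[1]^2\Cov_\theta(V_b,W_{b'})=\det\big(\pi(g_j\,Tf_i)\big)_{i,j\in\{0,1\}}.
\]
The determinant is bounded in modulus by $\norm{\wedge^2T}\,\norm{f_0}_2\norm{f_1}_2\norm{g_0}_2\norm{g_1}_2$, where $\wedge^2T$ is the restriction of $T\otimes T$ to antisymmetric tensors. Because $\Pi$ has rank one, $\wedge^2\Pi=0$. Hence $\norm{\wedge^2T_i}\le2/100+1/100^2<0.03$, and $\norm{\wedge^2T}\le0.03^{\,b'-b-1}$. Together with \eqref{eq:denom}, this proves \eqref{eq:decay}.
\end{proof}

\subsection{From cumulants to transport}

Fix an integer $p\ge\log N$ and put $L:=C_0\tau^2p$, where $C_0$ is a large absolute constant. Lemma~\ref{lem:cum} describes the characteristic function of $S$ only near the origin. We therefore smooth with a noise whose characteristic function vanishes outside
\[
\Theta:=\{\theta\in\R^D:\norm\theta_\cV\le\rho/4\}.
\]
If $\mu\in L^1(\R^D)$ has Fourier transform supported in $\Theta$, Bernstein's inequality for functions of exponential type \cite[Chapter~11]{Boas}, applied along lines, gives
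\begin{equation}\label{eq:bernstein}
\norm{\partial_v\mu}_1\le\tfrac\rho4\norm\mu_1,\qquad v\in\cV .
\end{equation}

\begin{lemma}[Band-limited noise]\label{lem:noise}
There is a random vector $\zeta$ with a density, whose characteristic function is supported in $\Theta$, such that $\bbP\{\norm\zeta_\cU>\sqrt{2Lp}\}\le3Ne^{-p}$.
\end{lemma}

\begin{proof}
Let $\psi$ be the square root of the density of $\mathcal N(0,I/(4L))$. With the unitary Fourier transform, $|\hat\psi|^2$ is the density of $\mathcal N(0,LI)$. For large $C_0$, a union bound gives
\[
\eta:=\int_{\R^D\setminus(\Theta/2)}\psi^2\le2N^2e^{-L\rho^2/32}\le e^{-2p}.
\]
Put $\psi_0:=(1-\eta)^{-1/2}\psi\one_{\Theta/2}$, and let $\zeta$ have density $|\hat\psi_0|^2$. Its characteristic function is $\psi_0*\psi_0$, which is supported in $\Theta$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\big\||\hat\psi_0|^2-|\hat\psi|^2\big\|_1\le\norm{\psi_0-\psi}_2\norm{\psi_0+\psi}_2=2\sqrt\eta\le2e^{-p}.
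\]
The claim now follows from the Gaussian tail bound and a union bound over $\cU$.
\end{proof}

The next lemma constructs the velocity field. Put $\Sigma_s:=s\Sigma+LI$.

\begin{lemma}[Velocity bound]\label{lem:speed}
Let $0<s\le1$, and let $Q:=\sum_{j=3}^pc_j\Lambda_j$ with $0\le c_j\le j$. There is a polynomial map $\Psi:\bbC^D\to\bbC^D$ with real coefficients such that $Q(\theta)=\theta\cdot\Psi(\theta)$ and
\[
\E\big(\norm{\Re\Psi(\vartheta)}_\cU-a(s)\big)_+\le Ne^{-p}a(s),\qquad a(s):=\frac{C\tau p}s\sqrt{\log(1+2n^2s)} .
\]
Here $\vartheta:=\Sigma_s^{-1/2}(g+ig')$, where $g,g'$ are independent standard Gaussian vectors.
\end{lemma}

\begin{proof}
Let $J_r:=\Gamma(\Gamma+rI)^{-1}$ for $r\ge0$. The path $r\mapsto J_r\theta$ runs from $\theta$ to $0$. Differentiating $Q$ along it shows that $Q(\theta)=\theta\cdot\Psi(\theta)$ for
\begin{equation}\label{eq:Psi}
\Psi(\theta):=\int_0^\infty\Gamma(\Gamma+rI)^{-2}\,(\nabla Q)(J_r\theta)\,dr .
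\end{equation}
Fix $u\in\cU$ and set $w_r:=\Gamma(\Gamma+rI)^{-2}u$. Then
\[
u\cdot\Re\Psi(\vartheta)=\int_0^\infty F_r\,dr,\qquad F_r:=\Re\,(\partial_{w_r}Q)(J_r\vartheta).
\]

We first bound $F_r$ for a fixed $r$. All the matrices here commute, and $J_r\vartheta=B^{1/2}(g+ig')$ with $B:=J_r^2\Sigma_s^{-1}$. Since $\Sigma_s\succeq s\Gamma$ and $\Sigma_s\succeq LI$,
\begin{equation}\label{eq:B}
\norm{B\Gamma}\le\frac1s,\qquad\norm B\le\min\Big\{\frac1L,\frac1{sr}\Big\}\le\frac2{1+sr}.
\end{equation}
The law of $\vartheta$ is invariant under multiplication by unimodular scalars, and $\partial_{w_r}Q$ has no constant term. Hence $\E F_r=0$. By Lemma~\ref{lem:cum}(b) and \eqref{eq:B}, the gradient of $F_r$ with respect to $(g,g')$ satisfies
\[
|\nabla F_r|\le Cs^{-1/2}|w_r|_\Gamma\,\Omega,\qquad\Omega:=\sum_{j=3}^pj\,\omega^{j-2},\qquad\omega:=\norm{J_r\vartheta}_\cV/\rho .
\]
The variable $\omega$ is the largest modulus among at most $N^2$ complex Gaussian variables. As $p\ge\log N$,
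\[
\norm\omega_{2p}\le\kappa:=C\tau\sqrt{p\norm B},
\]
and $\kappa\le1/10$ if $C_0$ is large. It follows that $\norm\Omega_2\le C\kappa$. It also follows that $\Omega\le C\kappa$ outside the event $\{\omega>e\kappa\}$, which has probability at most $e^{-2p}$. Let $g_0$ be an independent standard normal variable, so that $\bbP\{|g_0|>2\sqrt p\}\le2e^{-2p}$. Applying the Cauchy--Schwarz inequality on the union of these two events gives
\[
\E\big(|g_0|\,\Omega-C\kappa\sqrt p\big)_+\le C\kappa e^{-p}.
\]
The Maurey--Pisier inequality \cite[Theorem~2.2]{Pis} states that $\E\chi(F-\E F)\le\E\chi(\frac\pi2|\nabla F|\,g_0)$ for a convex function $\chi$ and a smooth function $F$ of a standard Gaussian vector. Applying it with $\chi(x)=(|x|-a_r)_+$, we obtain
\begin{equation}\label{eq:Fr}
\E(|F_r|-a_r)_+\le e^{-p}a_r,\qquad a_r:=\frac{C\tau p\,|w_r|_\Gamma}{\sqrt{s(1+sr)}} .
\end{equation}

It remains to integrate over $r$. Put $r_0:=2n^2\ge\norm\Gamma$. Since $\int_0^\infty x^3(x+r)^{-4}dr=1/3$ for all $x>0$, the spectral theorem gives $\int_0^\infty|w_r|_\Gamma^2\,dr\le1/3$. We use the Cauchy--Schwarz inequality on $[0,r_0]$, and the bound $|w_r|_\Gamma\le r_0^{3/2}r^{-2}$ beyond $r_0$:
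\[
\int_0^\infty\frac{|w_r|_\Gamma}{\sqrt{1+sr}}\,dr\le\Big(\frac{\log(1+sr_0)}{3s}\Big)^{1/2}+\Big(\frac{r_0}{1+sr_0}\Big)^{1/2}\le2\Big(\frac{\log(1+sr_0)}s\Big)^{1/2}.
\]
Thus $\int_0^\infty a_r\,dr\le a(s)$. Integrating \eqref{eq:Fr} and summing over $u\in\cU$ proves the lemma.
\end{proof}

\begin{lemma}[Enlargement bound]\label{lem:enlarge}
Inequality \eqref{eq:enlarge} holds.
\end{lemma}

\begin{proof}
For $0\le s\le1$ let $\mu_s$ be the density of
\[
Y_s:=\sqrt{1-s}\,S+\xi_s+\zeta,\qquad\xi_s\sim\mathcal N(0,\Sigma_s),
\]
where the three terms are independent. The characteristic function of $Y_s$ vanishes outside $\Theta$. On $\Theta$ it equals
\[
\E e^{i\theta\cdot\zeta}\,\exp\Big(-\tfrac12\theta\cdot\Sigma_1\theta+\sum_{j\ge3}(1-s)^{j/2}\Lambda_j(i\theta)\Big).
\]
Multiplying a characteristic function by $i\theta$ corresponds to applying $-\nabla$ to the density. By Lemma~\ref{lem:cum}(a) and \eqref{eq:bernstein}, the operator $\Lambda_j(-\nabla)$ has norm at most $n4^{-j}$ on the space of integrable functions with Fourier transform supported in $\Theta$. The curve $s\mapsto\mu_s$ is continuous in that space. Comparing the Fourier transforms of the integrals over $s$ of both sides, we get
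\[
\partial_s\mu_s=-\sum_{j\ge3}c_j(s)\Lambda_j(-\nabla)\mu_s\quad\text{in }L^1,\qquad c_j(s):=\tfrac j2(1-s)^{j/2-1}.
\]
The terms with $j>p$ have total norm at most $Cne^{-p}$. Let $\Psi_s$ be the map that Lemma~\ref{lem:speed} associates with the remaining terms. Then
\begin{equation}\label{eq:continuity}
\big\|\partial_s\mu_s-\operatorname{div}\big(\Psi_s(-\nabla)\mu_s\big)\big\|_1\le Cne^{-p}.
\end{equation}

Let $\gamma_s$ be the density of $\xi_s$, and let $\xi_s'$ be an independent copy of $\xi_s$. Every polynomial $F$ satisfies
\[
F(-\nabla)\gamma_s(y)=\gamma_s(y)\,\E F\big(\Sigma_s^{-1}(y+i\xi_s')\big).
\]
Indeed, for $F(\theta)=e^{v\cdot\theta}$ both sides equal $\gamma_s(y-v)$, and one differentiates in $v$ at $0$. Put $\vartheta:=\Sigma_s^{-1}(\xi_s+i\xi_s')$, which has the law required in Lemma~\ref{lem:speed}. Integration by parts in \eqref{eq:continuity} gives, for every Lipschitz function $\varphi$ with values in $[0,1]$,
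\begin{equation}\label{eq:weak}
\int\varphi\,\partial_s\mu_s\ge-\E\big[\nabla\varphi(Y_s)\cdot\Re\Psi_s(\vartheta)\big]-Cne^{-p}.
\end{equation}

We apply this to a cutoff around a set that grows at speed $a(s)$. Note that
\[
a_*:=\int_0^1a(s)\,ds\le C\tau p(\log N)^{3/2}.
\]
Choose a nonincreasing $C^1$ function $\chi$ that equals $1$ on $(-\infty,0]$, vanishes on $[a_*,\infty)$, and satisfies $|\chi'|\le2/a_*$. For nonempty $A$, let $d_A$ be the $\norm\cdot_\cU$-distance to $A$, and set
\[
\varphi_s:=\chi\Big(d_A-\int_0^sa(s')\,ds'\Big).
\]
At almost every point, $|\nabla d_A\cdot w|\le\norm w_\cU$ for all $w$. So \eqref{eq:weak} and Lemma~\ref{lem:speed} give, for $0<s<1$,
\[
\frac d{ds}\E\varphi_s(Y_s)\ge-\frac2{a_*}\E\big(\norm{\Re\Psi_s(\vartheta)}_\cU-a(s)\big)_+-Cne^{-p}\ge-CNe^{-p}\Big(\frac{a(s)}{a_*}+1\Big).
\]
Integrating over $s$ yields $\bbP\{Y_0\in A\}\le\bbP\{Y_1\in A^{2a_*}\}+CNe^{-p}$.

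Finally, $Y_0=S+\xi_0+\zeta$, while $Y_1$ has the law of $G+\xi_0+\zeta$ with independent terms. By Lemma~\ref{lem:noise} and the Gaussian tail bound, $\norm{\xi_0+\zeta}_\cU\le C\tau p$ outside an event of probability $5Ne^{-p}$. Enlarging the set by this amount at each end of the interpolation proves \eqref{eq:enlarge}.
\end{proof}

\subsection{Comparison with existing methods}

Several ingredients above have earlier sources. Interpolating the gap to $L^r$ is standard; see \cite{NRR}. Lemma~\ref{lem:rec} is a time-dependent counterpart of the Schur-complement step in \cite{Kac}. With complex scalars it is an elementary case of sequential Perron--Frobenius theory, for which see \cite{DH}. Cumulant expansions for Gaussian comparison go back to Barbour~\cite{Bar}, and are used for random matrices in \cite{BvH,VWS}. Smoothing by the square of a Fourier transform, as in Lemma~\ref{lem:noise}, is used in high dimension in \cite{DKN}.

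\medskip
The closest antecedent of Lemma~\ref{lem:enlarge} is the method of bounding a Wasserstein distance by the speed of the Ornstein--Uhlenbeck flow \cite{OV,LNP}. Bonis~\cite{Bon} estimates that speed by a Hermite expansion, as we do. His bounds, like those of \cite{Zhai,EMZ}, concern the Euclidean length of the error, which grows with the dimension.

\medskip
The difference lies in the choice of $\Psi$. The equation $Q(\theta)=\theta\cdot\Psi(\theta)$ has many solutions, and all of them move the law in the same way. The radial path from $\theta$ to $0$ produces the gradient solution. For that choice, the estimate in a direction $u$ carries the factor $|u|_\Gamma$, which can be of order $\sqrt n$. The path in \eqref{eq:Psi} switches off the directions of small variance first. The test vector $w_r$ then lives at variance scale $r$, and it meets only those components of $\vartheta$ that belong to scales of order $r$ or larger. This supplies the factor $(1+sr)^{-1/2}$ in \eqref{eq:Fr}, which compensates for the size of the variance.

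\section{The empirical process}\label{sec:emp}

We now apply Theorem~\ref{thm:main} to \eqref{eq:R}. Time is treated as one more coordinate, so no separate construction in time is needed at a fixed horizon.

\paragraph{Setup.}
Let $h:\cX\to\R^d$ be measurable, with marginal distribution functions $F_1,\dots,F_d$ under $\pi$. Put $f_y:=\one\{h\le y\}-\pi\{h\le y\}$. Using the two-sided stationary chain, define
\[
\sigma(y,y'):=\sum_{t\in\mathbb Z}\E\big[f_y(X_0)f_{y'}(X_t)\big].
\]
A \emph{Kiefer process} is a centered Gaussian field $\cK(k,y)$ with covariance $\min\{k,k'\}\,\sigma(y,y')$. We take the version that is a continuous function of $(F_1(y_1),\dots,F_d(y_d))$. It exists by \eqref{eq:modulus} below.

\begin{theorem}\label{thm:kiefer}
Let $(X_t)$ be stationary with $t_*<\infty$, and let $h:\cX\to\R^d$ be measurable.
\begin{enumerate}
\item[(a)] For each $n\ge2$ there is a coupling with a Kiefer process such that, for all $\delta\in(0,1)$,
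\[
\bbP\Big\{\max_{k\le n}\sup_y|R(k,y)-\cK(k,y)|\ge C_d\,t_*(\log n)^{d+7/2}\log\frac n\delta\Big\}\le\delta .
\]
\item[(b)] There is a coupling with a Kiefer process such that, almost surely,
\[
\limsup_{k\to\infty}\frac{\sup_y|R(k,y)-\cK(k,y)|}{(\log k)^{d+9/2}}\le C_d\,t_* .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $t_*$ in (a) cannot be replaced by a smaller power. Take the Le\'on--Perron chain $P=\lambda I+(1-\lambda)\Pi$, with $\pi$ uniform on $[0,1]$, $h(x)=x$ and $n=t_*$. Then $|R(n,1/2)|\le t_*/2$, whereas $\cK(n,1/2)$ has variance $n(1+\lambda)/(4(1-\lambda))\ge t_*^2/8$. Under any coupling, the error exceeds $t_*/2$ with probability bounded below independently of $\lambda$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:kiefer}(a)]
We may assume that $h$ takes values in $(0,1]^d$ and has uniform marginals. To see this, adjoin $d$ fresh uniform variables to each $X_t$, which does not change $t_*$. Randomization at the atoms then gives $h_i=F_i^{-1}(\tilde h_i)$ almost surely, with $\tilde h_i$ uniform. Thus $h_i\le y_i$ exactly when $\tilde h_i\le F_i(y_i)$.

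\emph{Coupling on a grid.} Let $\ell:=1+\lceil\log_2n\rceil$, and consider vectors indexed by the dyadic subintervals of $\{1,\dots,2^{\ell-1}\}$. Let $\mathbf b_i$ be the indicator vector of the $\ell$ intervals containing $i$. Let $\mathbf a_k$ be the indicator vector of a partition of $\{1,\dots,k\}$ into at most $\ell$ dyadic intervals. Then $\mathbf a_k\cdot\mathbf b_i=\one\{i\le k\}$. For $k\le n$ and $y$ in the grid $\{0,1/n,\dots,1\}^d$, put
\[
\phi_t(x):=\ell^{-\frac{d+1}2}\,\mathbf b_t\otimes\bigotimes_{i=1}^d\mathbf b_{\lceil nh_i(x)\rceil},\qquad
u_{k,y}:=\ell^{-\frac{d+1}2}\,\mathbf a_k\otimes\bigotimes_{i=1}^d\mathbf a_{ny_i}.
\]
These vectors lie in the unit ball, and $R(k,y)=\ell^{d+1}u_{k,y}\cdot S$. Apply Theorem~\ref{thm:main} with $N=(n+1)^{d+1}$. It couples $R(k,y)$ with $\ell^{d+1}u_{k,y}\cdot G$ on the grid, within the claimed error.

\emph{Passage to the Kiefer process.} We have $\sum_{k\ge0}\norm{P^k-\Pi}\le2t_*$. So $g_y:=\sum_{k\ge0}P^kf_y$ satisfies $\norm{g_y}_2\le2t_*$. The martingales
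\[
M(k,y):=\sum_{t=1}^k\big(g_y(X_t)-Pg_y(X_{t-1})\big)
\]
have the covariance of a Kiefer process, and
\begin{equation}\label{eq:gordin}
\norm{R(k,y)-M(k,y)}_2=\norm{Pg_y(X_0)-Pg_y(X_k)}_2\le4t_* .
\end{equation}
Let $W$ be an isonormal Gaussian process on $L^2(\bbP)$. Applied to each coordinate, it gives a vector $W(S)$ with the law of $G$, while $W(M(k,y))$ is a Kiefer process. Draw $\cK$ given $G$ so that the pair has this joint law. By \eqref{eq:gordin}, each difference $\ell^{d+1}u_{k,y}\cdot G-\cK(k,y)$ is centered Gaussian with standard deviation at most $4t_*$. With probability $1-\delta$, all of them are at most $Ct_*\sqrt{\log(N/\delta)}$ in absolute value.

\emph{Points off the grid.} If $y$ lies in a grid cell with extreme corners $y^-\le y^+$, monotonicity gives
\begin{equation}\label{eq:monotone}
R(k,y^-)-d\le R(k,y)\le R(k,y^+)+d .
\end{equation}
On the Gaussian side,
\begin{equation}\label{eq:modulus}
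\Var\big(\cK(k,y)-\cK(k,y')\big)\le4kt_*\norm{f_y-f_{y'}}_2^2\le C_d\,kt_*|y-y'| .
\end{equation}
Apply Dudley's entropy bound and Gaussian concentration \cite{LT} on each cell, and take a union bound. With probability $1-\delta$, the oscillation of $\cK(k,\cdot)$ on every cell is at most $C_d\sqrt{t_*\log(n/\delta)}$, for all $k\le n$. Adding the three errors, with $\delta/3$ in place of $\delta$, proves (a).
\end{proof}

For (b) we must join couplings on successive segments of the path. A spectral gap does not make distant segments nearly independent in total variation. The band-limited noise restores this property.

\begin{lemma}[Conditioning on a smoothed sum]\label{lem:filter}
In the setting of Section~\ref{sec:main}, let $X_0$ have a density $g\in L^{q'}(\pi)$ instead of the law $\pi$. Let $\zeta$ be as in Lemma~\ref{lem:noise} and independent of the chain. Then the conditional density $\tilde g$ of $X_{\bar n\tau}$ given $S+\zeta$ satisfies $\E\norm{\tilde g}_{q'}\le4\norm g_{q'}$.
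\end{lemma}

\begin{proof}
Let $j_g(w,x)$ be the joint density of $(S+\zeta,X_{\bar n\tau})$ with respect to $dw\,\pi(dx)$. Then $\E\norm{\tilde g}_{q'}=\int\norm{j_g(w,\cdot)}_{q'}\,dw$.

Suppose first that $\norm{g-\one}_{q'}\le1$. Lemma~\ref{lem:rec} gives $T_{\bar n}\cdots T_1g=Z\,(\one+y)$ in $\cW_{q'}$, where $\norm y\le1$ and $Z=\pi(T_{\bar n}\cdots T_1g)$. Write $\one+y=\sum_\alpha c_\alpha z^\alpha$. Substitute $z_{t,v}=i\theta\cdot v$ for $\theta\in\Theta$, and multiply by the characteristic function of $\zeta-\sum_t\pi(\phi_t)$. Fourier inversion then gives
\[
j_g(w,x)=\sum_\alpha c_\alpha(x)\,(-\partial)^\alpha\mu(w).
\]
Here $\mu$ is the density of $S+\zeta$, and $(-\partial)^\alpha$ is obtained from $z^\alpha$ by replacing each $z_{t,v}$ with $-\partial_v$. By \eqref{eq:bernstein}, $\int\norm{j_g(w,\cdot)}_{q'}\,dw\le\norm{\one+y}\le2$.

In general, put $c:=2\norm g_{q'}\ge2$ and $g_0:=\one+(g-\one)/c$. This is a probability density with $\norm{g_0-\one}_{q'}\le1$ and $g\le cg_0$. Hence $0\le j_g\le c\,j_{g_0}$, which proves the claim.
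\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kiefer}(b)]
Let $n_j:=2^{2^j}$. We attach the index $j$ to the objects used in part (a) for the horizon $n_j$; in particular $\tau_j\le C_dt_*2^j$. Put $k_1:=0$ and $k_{j+1}:=k_j+(\bar n_j+j)\tau_j$. The $j$th segment consists of the times $k_j+1,\dots,k_j+n_j$. It is followed by a gap of length at most $(j+1)\tau_j$. Let $S_j$ be the vector $S$ formed from the $j$th segment. Set $Y_j:=S_j+\zeta_j$, with independent noises from Lemma~\ref{lem:noise} for $p=\lceil2\log N_j\rceil$.

Let $g_j$ be the conditional density of $X_{k_j}$ given $Y_1,\dots,Y_{j-1}$, so that $g_1=\one$. Lemma~\ref{lem:filter}, applied conditionally, and \eqref{eq:RT} give
\[
\E\norm{g_{j+1}-\one}_{q_j'}\le4\cdot200^{-j}\,\E\norm{g_j}_{q_j'} .
\]
The exponents $q_j'$ decrease, so $\E\norm{g_j}_{q_j'}\le2$ by induction. Let $\beta_j$ be the total variation distance between the joint law of $(Y_1,\dots,Y_j)$ and $Y_{j+1}$ and the product of their laws. Then $\beta_j\le\E\norm{g_{j+1}-\one}_1$, and hence $\sum_j\beta_j<\infty$.

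By part (a) and Lemma~\ref{lem:noise}, $Y_j$ can be coupled with a Kiefer process $\cK_j'$ of horizon $n_j$ so that, on the grid,
\begin{equation}\label{eq:segment}
|\ell_j^{d+1}u_{k,y}\cdot Y_j-\cK_j'(k,y)|\le C_dt_*(\log n_j)^{d+9/2}
\end{equation}
outside an event of probability $C/n_j$. Draw each $\cK_j'$ from its conditional law given $Y_j$, using fresh randomness. Lemma~\ref{lem:noise} lets us replace $Y_j$ by $S_j$ in \eqref{eq:segment}. As before, \eqref{eq:monotone} and \eqref{eq:modulus} extend the bound to all $y$.

Berbee's lemma \cite{Ber} replaces a random element by a copy independent of a given $\sigma$-field. The copy differs from the original with probability equal to the total variation distance from independence. Applied successively, it gives independent Kiefer processes $\cK_j$ with $\bbP\{\cK_{j+1}\ne\cK_{j+1}'\}\le\beta_j$. Concatenate them, inserting independent Kiefer increments on the gaps, to obtain $\cK$.

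By the Borel--Cantelli lemma, the error on the $j$th segment is almost surely at most $C_dt_*2^{j(d+9/2)}$ for all large $j$. On the $j$th gap, $R$ changes by at most $(j+1)\tau_j$. The supremum of the change of $\cK$ has expectation at most $C_d\sqrt{t_*(j+1)\tau_j}$, by Dudley's and Doob's inequalities. By Markov's inequality and the Borel--Cantelli lemma, this supremum is eventually at most $t_*4^j$. Finally, $k>k_j$ implies $k\ge n_{j-1}$ for $j\ge2$, and so $2^j\le C\log k$. Summing the errors over the segments and gaps up to time $k$ proves (b).
\end{proof}

The chain in Theorem~\ref{thm:main} may vary with $n$. In particular it may be a sliding window of length $O(\log n)$ over independent variables. This gives the following extension. For a stationary sequence $(Z_t)$ in $\R^d$, define $R$ and $\cK$ as above with $Z_t$ in place of $h(X_t)$.

\begin{corollary}[Processes with geometric memory]\label{cor:beyond}
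Suppose that one of the following holds, for some $K>0$ and all $m\ge1$.
\begin{enumerate}
\item[(i)] $Z_t=h(X_t)$ for a stationary Markov chain with $\int\norm{P^m(x,\cdot)-\pi}_{\mathrm{TV}}\,\pi(dx)\le Ke^{-m/K}$.
\item[(ii)] $Z_t=H((\epsilon_{t+i})_{i\in\mathbb Z})$ for i.i.d.\ variables $\epsilon_i$. The marginal distribution functions of $Z_0$ are H\"older continuous, and some function $Z_0^{(m)}$ of $(\epsilon_i)_{|i|\le m}$ satisfies $\E\min\{1,|Z_0-Z_0^{(m)}|\}\le Ke^{-m/K}$.
\end{enumerate}
Then there is a coupling with $\sup_y|R(k,y)-\cK(k,y)|=O((\log k)^{d+11/2})$ almost surely.
\end{corollary}

\begin{proof}
Constants may now depend on the process. We again reduce to uniform marginals. In case (ii), the H\"older assumption shows that the hypothesis is preserved. Markov's inequality then gives, uniformly in $y$,
\begin{equation}\label{eq:window}
\bbP\big\{\one\{Z_0\le y\}\ne\one\{Z_0^{(m)}\le y\}\big\}\le Ce^{-m/C}.
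\end{equation}

We first replace \eqref{eq:gordin} and \eqref{eq:modulus}. Let $(\mathcal F_t)$ be the filtration of the two-sided chain in case (i), and of the $\epsilon_t$ in case (ii). Put $f:=\one\{Z_0\le y\}-\bbP\{Z_0\le y\}$. In both cases $\norm{\E[f\mid\mathcal F_{-m}]}_2$ and $\norm{f-\E[f\mid\mathcal F_m]}_2$ decay exponentially, uniformly in $y$. Gordin's decomposition \cite{Gor,Vol} writes $f$ as a martingale difference plus a coboundary, whose transfer function is bounded in $L^2$ by the sum of these norms. So \eqref{eq:gordin} holds with a constant on the right. The lag-$m$ covariance of $\one\{Z_t\le y\}-\one\{Z_t\le y'\}$ is at most $C\min\{|y-y'|,e^{-m/C}\}$ in absolute value. So \eqref{eq:modulus} holds with $t_*$ replaced by $C\log(2+|y-y'|^{-1})$. The oscillations of $\cK$ on the grid cells are therefore $O(\log n)$ with probability $1-1/n$.

Fix a horizon $n$ and let $m:=\lceil C\log n\rceil$ with $C$ large. We claim that there are variables $Z_t'$, each a function of a window $(\epsilon_{t-m},\dots,\epsilon_{t+m})$ of an i.i.d.\ sequence, that lie in the same grid cell as $Z_t$ for all $t\le n$ with probability $1-n^{-3}$. In case (ii) this follows from \eqref{eq:window} and a union bound. In case (i), the law of $(X_0,X_m,\dots,X_{\lceil n/m\rceil m})$ is within $nKe^{-m/K}$ of a product law. Replace these states by independent ones, and fill each intermediate stretch using the conditional law of the chain given its two endpoints.

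The windows form a stationary Markov chain with $t_*\le2m+1$. Theorem~\ref{thm:main} therefore applies to the centered vector $S'$ formed from $(Z_t')$. We have $\E|S-S'|^2\le4/n$, and the isonormal process transfers this bound to the corresponding Gaussian vectors. The proof of part (a) now gives an error $O((\log n)^{d+11/2})$ with probability $1-O(1/n)$.

Finally, concatenate as in part (b), using gaps of length $\lceil C\log n_{j+1}\rceil$. In case (i) take $Y_j:=S_j$; then $\sum_j\beta_j<\infty$ by assumption. In case (ii) take $Y_j:=S_j'$; these vectors are independent when $C$ is large.
\end{proof}

\paragraph{Discussion.}
Case (i) covers stationary geometrically ergodic chains, whether reversible or not. Case (ii) covers the orbit $Z_t=2^tU\bmod1$ of a uniform point $U$ under the doubling map, which is not strongly mixing. For this sequence the covariance $\sigma$ vanishes on coboundaries. Such degeneracy causes no difficulty, because Lemma~\ref{lem:cum}(b) is stated in terms of the true covariance of the sum.

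\section{Conclusions}

A spectral gap suffices to make the empirical process of a stationary Markov chain Gaussian up to a polylogarithmic error. The proof combines a rank-one recursion, which bounds the cumulants, with a transport ordered by the spectrum of the covariance. We leave two questions open. The first is the optimal power of $\log n$, and in particular whether the rate $(\log n)^2$ of \cite{KMT} persists for $d=1$. The second is whether Theorem~\ref{thm:main} holds without a bound on the number of values of the observables. That bound is used in Lemma~\ref{lem:cum}(a) and in the Gaussian estimates for $\norm\cdot_\cV$.

\end{document}
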